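# A threshold for the optimality of greedy tacking in a Brownian wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-time sailing problem of Ciccarella, Dalang and Vinckenbosch, with boat speed $v$, a Brownian wind direction of volatility $\sigma$, a circular target of radius $\eta>0$ and no tacking cost. Its candidate optimal strategy always takes the tack with the larger speed towards the target. We prove that there is a constant $\kappa_*\in\,]0,2-\sqrt2]$ such that this strategy is optimal from every starting point if and only if $\eta\sigma^2/v\ge\kappa_*$. In particular, it is not optimal for a small buoy. For every $\eta>0$, it remains the optimal rule at distance at least $4v/\sigma^2$ from the centre of the target.

We also consider a start at a fixed angle strictly between the laylines, at a small distance $r$ from a buoy of radius at most $r^4$, in the length unit $2v/\sigma^2$. There we expand the value function to order $r^{7/2}\sqrt{\log(1/r)}$. Up to a vanishing fraction of the time, an optimal boat then takes the tack opposite to the candidate one, except near the curves that make the angle $\sqrt{\frac83 r\log(1/r)}$ with a layline. The proofs rest on pointwise derivative bounds for the Hamilton–Jacobi–Bellman equation and on a two-point maximum principle for a parabolic Neumann problem.

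## 1. Introduction

Let $v,\sigma,\eta>0$ and let $B$ be a standard Brownian motion. A boat of speed $v$ has to reach the disc of radius $\eta$ centred at the origin, in a wind whose direction at time $t$ is $\sigma B_t$. We use the model of [5], without tacking cost.

The position $(x,y)=(r\cos\theta,r\sin\theta)$ is recorded in a frame that turns with the wind. Its coordinate axes are the *laylines*. The skipper chooses a tack $A_t\in\{-,+\}$ (port or starboard), and the position $Z_t=(R_t,\Theta_t)$ satisfies

$$dR_t=-v\,c_{A_t}(\Theta_t)\,dt,\qquad d\Theta_t=\frac{v\,s_{A_t}(\Theta_t)}{R_t}\,dt+\sigma\,dB_t. \tag{1.1}$$

Set $\mathcal I=\,]-\frac\pi4,\frac\pi4[$ and $\theta^+=\max(\theta,0)$. For $\theta\in\bar{\mathcal I}$,

$$(c_-,s_-)=(\cos\theta^+,\sin\theta^+),\qquad (c_+,s_+)=(\sin\theta,-\cos\theta). \tag{1.2}$$

The other sectors are obtained by reflecting the velocity fields in the two diagonals. Reflection in $y=x$ exchanges the tacks, and reflection in $y=-x$ preserves them.

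Thus, in the upwind quadrant $x,y>0$, the boat chooses between the velocities $(-v,0)$ and $(0,-v)$. The downwind quadrant is its mirror image. In each of the two *crosswind* quadrants, one tack heads straight for the target and the other leads away from it.

A *strategy* is a progressively measurable process $A$, on any filtered space carrying $B$, together with an adapted solution of (1.1) up to $\tau=\inf\{t:R_t\le\eta\}$. The value function is $V=V_\eta=\inf\mathbb E[\tau]$. In [5], solutions are strong and a tack is compulsory on the line $y=-x$. Proposition 3.2 shows that these requirements do not change $V$.

The candidate optimal strategy of [5] is port if $x>y$ and starboard if $x<y$. It maximizes $c_a$, and we call it the *greedy* strategy. It is shown in [5] to give a unique strong solution. We denote its expected travel time by $U=U_\eta$.

**Remark 1.1.** Measuring lengths in the unit $2v/\sigma^2$ and times in the unit $2/\sigma^2$ reduces the problem to $v=1$, $\sigma=\sqrt2$. All results below use these units. The constant of the abstract is $\kappa_*=2\eta_*$.

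Our main result decides when the candidate is optimal.

**Theorem 1.2.** *There exists $\eta_*\in\,]0,1-1/\sqrt2]$ such that the following holds.*

1. *If $\eta\ge\eta_*$, the greedy strategy is optimal from every starting point.*
2. *If $0<\eta<\eta_*$, then $U>V$ on an open set that contains every point with $r\ge2$.*

For a small buoy, the greedy strategy loses time only at the end of the course.

**Theorem 1.3.** *For every $\eta>0$, $V$ is a classical solution of the Hamilton–Jacobi–Bellman (HJB) equation, and an optimal strategy exists. Almost surely, an optimal strategy uses the greedy tack at almost every time when $R_t\ge2$, or the boat is in a crosswind quadrant, or its distance to a layline is less than $\eta/\sqrt2$.*

Near a small buoy we can say what replaces it. In the upwind quadrant, write $M=\max(x,y)$ and $m=\min(x,y)$. Let $\psi=\min(\theta,\frac\pi2-\theta)$ be the angle to the nearer layline. For $\varepsilon\in\,]0,1[$, let $\mathcal B_\varepsilon$ be the set of points of this quadrant with $r<1$ and

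$$\Big|\frac{\psi}{\psi_*(r)}-1\Big|<\varepsilon,\qquad \psi_*(r)=\sqrt{\tfrac83\,r\log(1/r)}.$$

**Theorem 1.4.** *Fix a compact set $K\subset\,]0,\frac\pi2[$ and $\varepsilon\in\,]0,1[$. Let the boat start at $(r,\theta)$. The following holds as $r\to0$, uniformly in $\theta\in K$ and $0<\eta\le r^4$.*

1. *The value function satisfies*
$$V=\log(1+x+y)-\tfrac23M^3+\tfrac13|x-y|^3+\big(\tfrac87+o(1)\big)M^{7/2}\sqrt{\tfrac83\log(1/r)}.$$
2. *The greedy strategy satisfies $U-V\ge\frac23(M^3-|x-y|^3)-o(r^3)$.*
3. *Under any optimal strategy, the expected time spent on the greedy tack is $M+o(r)$ inside $\mathcal B_\varepsilon$ and $o(r)$ outside it. The expected time spent on the opposite tack is $m+o(r)$.*

The greedy boat keeps as far from the laylines as it can. In the regime of Theorem 1.4, the optimal boat sails out towards a layline and keeps only a narrow safety margin.

The proofs have three ingredients.

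1. The HJB equation is not parabolic as it stands, since $c_a$ changes sign. We truncate it and prove a pointwise bound on $V_\theta/V_r$ that makes the truncation inactive. A lower bound on $V_r$, uniform in $\eta$, then gives Theorem 1.3.
2. Optimality of the greedy strategy is equivalent to a pointwise lower bound on $U_r/U_\theta$. A two-point maximum principle shows that this ratio increases with $\eta$. This produces a single threshold.
3. In the upwind quadrant, $\log(1+x+y)+t$ has drift $-(x-y)^2/(1+x+y)^2$ on either tack. Leaving the diagonal therefore saves a time of order $r^3$, whereas touching a layline costs a time of order $r^{3/2}$. Explicit Gaussian barriers balance the two effects.

**Earlier work.** The model and the candidate come from [5], which builds on the theses [12, 3]. Numerical studies of related models include [6, 11].

The function $U$ solves a linear parabolic Neumann problem, and verifying its optimality requires a bound on $U_\theta$ that vanishes linearly at the boundary. This is the motivation for Ciccarella's pointwise derivative estimates [4], our starting point. That paper announces a proof that the candidate is optimal far from the buoy.

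The abstract of [3] reports a verification by derivative estimates for a target described as an island, and [5] refers to a companion paper for optimality. We have not seen those proofs or their exact hypotheses. We claim no priority for the qualitative fact that the candidate is optimal for a large target or at a large distance. Theorem 1.2 shows that some such restriction is necessary. To our knowledge, the failure for small buoys, the existence of a single threshold and Theorem 1.4 are new.

Doubling the space variable to estimate gradients is due to Kruzhkov [7]; see also [1]. Here it is applied to ratios of derivatives of two different solutions. The scale $\sqrt{r\log(1/r)}$ is familiar from the American put near expiry [2]. We do not compute $\eta_*$, and we do not treat positive tacking costs.

Section 2 fixes the notation. Section 3 contains the derivative bounds and the proof of Theorem 1.3. Section 4 proves the monotonicity in $\eta$. Theorems 1.4 and 1.2 are proved in Section 5. Two auxiliary lemmas are in the Appendix.

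## 2. Notation and HJB equation

The generator on tack $a$ is

$$\mathcal L^a=\partial_\theta^2+\frac{s_a}{r}\partial_\theta-c_a\partial_r .$$

We write $\mathcal L^*$ for the generator on the greedy tack. In the upwind quadrant, $\mathcal L^-=\partial_\theta^2-\partial_x$ and $\mathcal L^+=\partial_\theta^2-\partial_y$, where $\partial_\theta=x\partial_y-y\partial_x$. The HJB equation is

$$1+\min_a\mathcal L^aV=0\quad(r>\eta),\qquad V(\eta,\cdot)=0. \tag{2.1}$$

The radius plays the role of time. Accordingly, $C^{1,2}$ and $W^{1,2}_2$ refer to one derivative in $r$ and two in $\theta$. A function is *symmetric* if it is invariant under both diagonal reflections. Functions given for $\theta\in\bar{\mathcal I}$ are extended symmetrically.

On $\bar{\mathcal I}$, set

$$n(\theta)=\cos\theta^++\sin\theta^+,\qquad N=rn(\theta).$$

For $\theta\in[0,\frac\pi4]$ and a function $F$, set

$$q(\theta)=\tan(\tfrac\pi4-\theta),\qquad W[F]=F_x-F_y=n\Big(qF_r-\frac{F_\theta}{r}\Big). \tag{2.2}$$

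In this sector, the greedy tack minimizes $\mathcal L^aF$ exactly when $W[F]\ge0$. For $0<\theta\le\frac\pi4$ and either tack,

$$n'=qn,\qquad n''=-n,\qquad c_an-s_an'=1,\qquad s_aq\le\beta c_a, \tag{2.3}$$

where $\beta=\max_{[0,\pi/4]}q(\theta)\tan\theta=3-2\sqrt2$.

We use two standard results.

**(E) Classical solvability of Bellman equations** ([13], [9, Chapter XIV]). Let $A_i>0$, $b_i$, $h_i$, for $i=1,2$, be Lipschitz on $[\eta,R]\times\mathbb R/2\pi\mathbb Z$. Then the equation $F_r=\min_i(A_iF_{\theta\theta}+b_iF_\theta+h_i)$, with $F(\eta,\cdot)=0$, has a unique classical solution. It belongs to $C^{1+\alpha/2,2+\alpha}$ of the closed cylinder for some $\alpha>0$.

**(M) Maximum principle for strong solutions** ([9, Chapter VII]). Let $L$ be uniformly parabolic in one space variable, on an interval or a circle, with bounded measurable coefficients, possibly including a term of order zero. Let $w\in W^{1,2}_{2,\mathrm{loc}}$ be continuous up to the boundary. If $w\ge0$ on the parabolic boundary and $Lw\le0$ a.e. on $\{w<0\}$, then $w\ge0$. The strong maximum principle and Hopf's lemma follow by the usual barriers.

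**Proposition 2.1.** *The function $U$ is the symmetric extension of the solution in $C^{1,2}([\eta,\infty[\,\times\bar{\mathcal I})$ of*

$$c_-U_r=1+U_{\theta\theta}+\frac{s_-}{r}U_\theta,\qquad U_\theta(r,\pm\tfrac\pi4)=0,\qquad U(\eta,\cdot)=0. \tag{2.4}$$

*Moreover, $V\le U\le\sqrt2(r-\eta)$.*

*Proof.* The coefficients are Lipschitz and the data are compatible. Schauder theory therefore gives a unique solution, of class $C^{1,2}$ up to the boundary ([10, Corollary 5.1.22], as in [4, Proposition 2.3]). Its symmetric extension is $C^{1,2}$ and is mapped to $-1$ by $\mathcal L^*$. The greedy radial speed is at least $1/\sqrt2$, so $\tau\le\sqrt2(r-\eta)$. Itô's formula concludes the proof. ∎

## 3. Explicit pointwise bounds on the derivatives of $V$

For $r\ge\eta$, define

$$\vartheta(r)=\arcsin\frac{\eta}{\sqrt2\,r}\in\,]0,\tfrac\pi4],\qquad \lambda(r)=q(\vartheta(r))\in[0,1[.$$

Note that $r\lambda'=(1+\lambda^2)\tan\vartheta$.

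**Proposition 3.1.** *Equation (2.1) has a symmetric solution $\hat V$, of class $C^{1,2}$ on $\{r\ge\eta\}$, such that for $\theta\in\bar{\mathcal I}$,*

$$\hat V_r\ge(\eta/r)^\beta,\qquad \hat V_\theta\le r\lambda(r)\hat V_r. \tag{3.1}$$

*For $-\frac\pi4\le\theta<\vartheta(r)$, only the greedy tack attains the minimum in (2.1).*

*Proof.* *Step 1. Truncation.* Fix $R>\eta$ and $0<\epsilon<\vartheta(R)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ for $\theta\le\epsilon/2$ and to $1$ for $\theta\ge\epsilon$. On $\bar{\mathcal I}$, replace $(c_+,s_+)$ by $(1-\chi)(c_-,s_-)+\chi(c_+,s_+)$. Modify the other sectors by reflection.

Both tacks now have Lipschitz coefficients on the circle, with $c_a>0$. After division by $c_a$, (E) gives a solution $\hat V$ of the truncated HJB equation for $\eta\le r\le R$. It is symmetric by uniqueness.

Write $P=\hat V_r$, $\nu=\hat V_\theta/r$, $W=W[\hat V]$ and $W^-=\max(-W,0)$. On $\bar{\mathcal I}$, the truncated equation is

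$$1+\hat V_{\theta\theta}=\begin{cases}P,&\theta\le0,\\ \hat V_x+\chi W^-,&\theta\ge0.\end{cases} \tag{3.2}$$

At $r=\eta$ we have $\nu=0$ and $P=1/c_-\ge1$. Also, $\nu=0$ at $\theta=\pm\frac\pi4$.

*Step 2. Differentiation.* Let $(c,s)$ be the coefficients of the truncated starboard tack where $\theta>0$ and $W<0$, and those of the port tack elsewhere in $\bar{\mathcal I}$. Put $L=\partial_\theta^2+\frac sr\partial_\theta-c\partial_r$.

By Lemma 6.2, $P$ and $\nu$ belong to $W^{1,2}_{2,\mathrm{loc}}$, so we may differentiate (3.2). For $\theta>0$, both pairs in (1.2) satisfy $c_a'=-s_a$ and $s_a'=c_a$. We obtain, almost everywhere,

$$rLP=s\nu,\qquad rL\nu=\begin{cases}\nu,&\theta<0,\\-sP+\chi'W^-,&\theta>0.\end{cases} \tag{3.3}$$

Let $r_1\in\,]\eta,R]$ be maximal such that $P\ge0$ for $\eta\le r\le r_1$. Steps 3 and 4 take place in this range.

*Step 3. The angular bound.* Set $H=\lambda P-\nu$, which is nonnegative on the parabolic boundary of $[\eta,r_1]\times\bar{\mathcal I}$. Consider the set $\{H<0\}$. For $\theta<0$ we have there $rLH=-r\lambda'P-\nu\le0$. For $\theta>0$, (3.3) gives

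$$rLH\le s(\lambda\nu+P)-cr\lambda'P=(1+\lambda^2)P\,(s-c\tan\vartheta)-s\lambda H .$$

We check that $s\le c\tan\vartheta$ on $\{H<0\}$.

- If $\theta\le\vartheta$, this holds because both tacks, and hence their mixtures, satisfy $s\le c\tan\theta$.
- If $\theta>\vartheta$, then $\nu>\lambda P\ge qP$. Hence $W<0$, and $s=-\cos\theta<0$ because $\chi(\theta)=1$.

Thus $LH+(s\lambda/r)H\le0$ on $\{H<0\}$, and (M) gives $H\ge0$. In particular,

$$W\ge n(q-\lambda)P\ge0\qquad\text{for }0\le\theta\le\vartheta(r). \tag{3.4}$$

So $(c,s)$ is everywhere one of the two pairs in (1.2).

*Step 4. The radial bound.* For $\theta>0$ we now have $sW\ge0$, that is, $s\nu\le sqP$. For $\theta<0$ we have $s=0$, and we read $sq$ as $0$. Therefore

$$LP-\frac{sq}{r}P\le0, \tag{3.5}$$

and this extends to the circle by symmetry. By (2.3), the function $(\eta/r)^\beta$ satisfies the reverse inequality. Hence (M) gives $P\ge(\eta/r)^\beta$ up to $r_1$. By continuity, $r_1=R$.

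*Step 5. Removal of the truncation.* By (3.4), $\hat V$ solves (2.1) for $0\le\theta\le\frac\pi4$, and $W>0$ for $0\le\theta<\vartheta$. For $-\frac\pi4\le\theta\le0$,

$$c_+P-s_+\nu=P\sin\theta+\nu\cos\theta\le\lambda P<P.$$

So (2.1) holds there too, and the greedy tack is the only minimizer. By (3.4), $\hat V$ solves (3.2) for every admissible choice of $\chi$. By uniqueness, the solutions for different $R$ agree. ∎

Define the rate of loss $\Delta(z,a)=1+\mathcal L^a\hat V(z)\ge0$.

**Proposition 3.2.** *We have $V=\hat V$, and an optimal strategy exists. For every strategy with $\mathbb E[\tau]<\infty$ and every stopping time $T\le\tau$,*

$$\mathbb E[T+V(Z_T)]=V(Z_0)+\mathbb E\int_0^T\Delta(Z_t,A_t)\,dt. \tag{3.6}$$

*The infimum defining $V$ is unchanged if it is restricted to piecewise constant strategies that are adapted to $B$ and never sail away from the target.*

*Proof.* By (3.1) and Lemma 6.1, $0\le\hat V\le\sqrt2(r-\eta)$. Also, $R_t\le R_0+\tau$. Itô's formula, localization and dominated convergence give (3.6) with $\hat V$ in place of $V$. Taking $T=\tau$ yields $V\ge\hat V$.

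Conversely, let $\delta<\eta/\sqrt2$. Choose a tack with $\Delta=0$ at the current position, keep it until $(x,y)$ has moved by $\delta$, and repeat.

By Proposition 3.1, the set $\{\Delta(\cdot,a)=0\}$ is at distance at least $\eta/\sqrt2$ from the quadrant in which tack $a$ leads away from the target. So $R_t$ is nonincreasing, and each tack is used only where its coefficients are Lipschitz. We obtain a strong solution with finitely many tacks on bounded time intervals.

By uniform continuity, $\Delta(Z_t,A_t)\le o(1)$ as $\delta\to0$. Itô's formula gives $(1-o(1))\,\mathbb E[\tau\wedge t]\le\hat V(Z_0)$. This proves $V=\hat V$ and the last assertion.

Finally, take a Borel feedback with $\Delta=0$. Its radial speed $c$ is at least $\sin\vartheta(R_0)$. In the clock $\rho=R_0-R$, the system (1.1) becomes

$$d\Theta=\frac{s}{cR}\,d\rho+\sqrt{2/c}\;d\tilde B .$$

The coefficients are bounded and measurable, and the diffusion is uniformly nondegenerate. Hence a weak solution exists [8, Theorem 2.6.1]. The time change $dt=d\rho/c$ turns it into a strategy, which is optimal by (3.6). ∎

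**Corollary 3.3.** *Let $R>\eta$. Then $U=V$ for $\eta\le r\le R$ if and only if*

$$U_\theta\le r\,q(\theta)\,U_r\qquad\text{on }[\eta,R]\times[0,\tfrac\pi4]. \tag{3.7}$$

*Proof.* Condition (3.7) means $W[U]\ge0$. If $U=V$, the greedy tack attains the minimum in (2.1), so this condition holds. Conversely, if it holds, then $U$ solves (3.2), whose solution is unique. ∎

The first bound in (3.1) degenerates as $\eta\to0$. The next result removes this defect.

**Proposition 3.4.** *Set*

$$p(r)=\max\Big\{(\eta/r)^\beta,\ \frac{7}{8\sqrt2}\,(8r)^{-\beta}\,1_{\{r\ge1/8\}}\Big\}\le1 .$$

*Then $V_r\ge p(r)$ everywhere. For $\theta\in[0,\frac\pi4]$,*

$$V_\theta\le\Big(1-\frac{p(r)}{\sqrt2}\Big)\Big(\frac\pi4-\theta\Big),\qquad W[V]\ge\frac{\cos\theta-\sin\theta}{r}\Big[\Big(r+\frac1{\sqrt2}\Big)p(r)-1\Big]. \tag{3.8}$$

*Proof.* If $\eta\ge\frac18$, the bound on $P=V_r$ follows from (3.1). Suppose $\eta<\frac18$. For $\eta\le r\le\frac18$, let

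$$g=\frac{n(1-rn)}{\sqrt2}\le1 .$$

By (2.3), for $\theta>0$ and either tack,

$$\sqrt2\Big(L-\frac{sq}r\Big)g=-n+2r(n^2-n'^2)+n(cn-sn')=2r(n^2-n'^2)\ge0 .$$

For $\theta<0$, the left-hand side equals $1$.

Apply (3.5) and (M) in each quadrant. For $k$ large, a negative minimum of $e^{-kr}(P-g)$ would have to be attained on a layline, at some $r>\eta$. Near the laylines, $V$ solves the linear equation in (2.4), so $P$ is $C^1$ in $\theta$ by Lemma 6.2. But $g_\theta$ jumps upwards at $\theta=0$, by $(1-2r)/\sqrt2$. A minimum is therefore impossible there, and $P\ge g$.

At $r=\frac18$ we have $g\ge7/(8\sqrt2)$. Comparison with a multiple of $r^{-\beta}$, as in Step 4 above, gives $P\ge p$.

For $\theta\in[0,\frac\pi4]$, the HJB equation gives

$$1+V_{\theta\theta}=\max(V_x,V_y)\ge\frac{V_x\cos\theta+V_y\sin\theta}{n}=\frac Pn\ge\frac p{\sqrt2}.$$

Integrate from $\theta$ to $\frac\pi4$, where $V_\theta=0$. This proves the first inequality in (3.8). The second follows from (2.2) and $\frac\pi4-\theta\le q(\theta)$. ∎

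*Proof of Theorem 1.3.* The function $(r+1/\sqrt2)r^{-\beta}$ is increasing for $r\ge\frac12(1-1/\sqrt2)$. Since $\beta<0.175$, we have $16^{-\beta}>0.6$, and so

$$\Big(2+\frac1{\sqrt2}\Big)\frac{7}{8\sqrt2}\,16^{-\beta}>1 .$$

By (3.8) and Proposition 3.1, the non-greedy tack has $\Delta>0$ in all the regions listed in the theorem, except on the diagonal $x=y$. The time spent on the diagonal is zero, by the occupation formula. By (3.6), an optimal strategy has $\Delta(Z_t,A_t)=0$ for almost every $t$. The other assertions are in Propositions 3.1 and 3.2. ∎

**Corollary 3.5.** *If $\eta\ge1-1/\sqrt2$, then $U=V$.*

*Proof.* By the same monotonicity, $(r+1/\sqrt2)(\eta/r)^\beta\ge\eta+1/\sqrt2\ge1$ for $r\ge\eta$. Hence $W[V]\ge0$ by (3.8), and $V$ solves (2.4). ∎

## 4. Monotonicity with respect to $\eta$

In this section, $(c,s)=(\cos\theta^+,\sin\theta^+)$. We compare the solutions of (2.4) for two target radii.

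**Proposition 4.1.** *Let $0<\eta<\eta'<R$, and suppose that $\partial_rU_{\eta'}>0$ on $[\eta',R]\times\bar{\mathcal I}$. Then, on $]\eta',R]\times\mathcal I$, both angular derivatives below are positive and*

$$\frac{\partial_rU_\eta}{\partial_\theta U_\eta}\le\frac{\partial_rU_{\eta'}}{\partial_\theta U_{\eta'}} .$$

*Proof.* Put $F^1=U_{\eta'}$ and $F^0=U_\eta-U_{\eta'}$. For $i\in\{0,1\}$, write $w^i=F^i_\theta$. Then

$$cF^i_r=i+w^i_\theta+\frac srw^i. \tag{4.1}$$

*Step 1. Signs and regularity.* By Lemma 6.2, $F^i_r$ is $C^{1,2}$ for $r>\eta'$ and $\theta\in\mathcal I$. By (4.1), $w^i$ is then $C^1$, and $w^i_{\theta\theta}$ is continuous except for a possible jump at $\theta=0$.

Divide (4.1) by $c$ and differentiate in $\theta$. We obtain a linear parabolic equation for $w^i$, with bounded coefficients and zero boundary values. Its source is $is/c^2\ge0$.

By the strong maximum principle and Hopf's lemma, for $r>\eta'$ the function $w^1$ is positive on $\mathcal I$ and has nonzero slope at both ends. The same is true of $\partial_\theta U_\eta$ for $r>\eta$. In particular it is true of $w^0(\eta',\cdot)$, and hence of $w^0(r,\cdot)$ for all $r\ge\eta'$. Thus

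$$w^0>0\text{ on }\mathcal I,\qquad w^0_\theta(r,-\tfrac\pi4)>0>w^0_\theta(r,\tfrac\pi4),\qquad r\in[\eta',R]. \tag{4.2}$$

*Step 2. The equation for the ratios.* Let $\varrho^i=F^i_r/w^i$, and drop the superscript for a moment. By (4.1) and the identity $w_r=(\varrho w)_\theta$,

$$(\log w)_\theta=c\varrho-\frac sr-\frac iw,\qquad(\log w)_r=\varrho_\theta+\varrho\,(\log w)_\theta .$$

Equating the mixed derivatives gives, for $\theta\ne0$,

$$c\varrho_r=\varrho_{\theta\theta}+\Big(2c\varrho-\frac sr-\frac{2i}w\Big)\varrho_\theta-c\,G(r,\theta,\varrho), \tag{4.3}$$

where

$$G(r,\theta,\varrho)=1_{\{\theta>0\}}\Big[\frac\varrho r+\Big(\varrho^2+\frac1{r^2}\Big)\tan\theta\Big].$$

For $\varrho\ge0$, the function $G$ is nondecreasing in both $\theta$ and $\varrho$. The ratio $\varrho$ is $C^1$, and at $\theta=0$ equation (4.3) holds with either one-sided limit.

We shall prove that

$$\varrho^0(r,\theta)\le\varrho^1(r,\theta')\qquad\text{for }\eta'<r\le R,\quad-\tfrac\pi4<\theta'\le\theta<\tfrac\pi4 . \tag{4.4}$$

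*Step 3. Compactness.* We show that the points violating (4.4) lie in a compact subset of the domain in (4.4).

By assumption, $\varrho^1>0$. By (4.1) and (4.2), $\varrho^0<0$ near $\theta=\frac\pi4$, uniformly in $r$. So $\theta$, and with it $\theta'$, stays away from $\frac\pi4$.

Next, write $\xi=\theta+\frac\pi4$ and $k=\sup|w^1_\theta|$. The functions $w^i_\theta$ are uniformly continuous on the closed rectangle. As $\xi\to0$, we therefore have, uniformly in $r$,

$$\xi\varrho^0=\frac{\xi w^0_\theta}{w^0}\to1,\qquad \xi\varrho^1=1+\frac{1+w^1_\theta-w^1/\xi}{w^1/\xi}\ge1+\frac1{2k}.$$

In particular, $\varrho^0\le(1+\frac1{4k})/\xi+C$ on all of $\mathcal I$. Since $\theta'\le\theta$, inequality (4.4) holds whenever $\theta'$ is close to $-\frac\pi4$.

On the remaining range, $\varrho^0$ is bounded above. As $r\to\eta'$, we have $w^1\to0$, so $\varrho^1\to\infty$ uniformly. Hence $r$ stays away from $\eta'$.

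*Step 4. The maximum principle.* Suppose that (4.4) fails. For small $\delta>0$, the function

$$\varrho^0(r,\theta)-\varrho^1(r,\theta')-\delta r$$

then has a positive maximum. At that point, $\varrho^0>\varrho^1>0$ and $\varrho^0_r-\varrho^1_r\ge\delta$.

*Case 1: $\theta'<\theta$.* Both angular derivatives vanish, and $\varrho^0_{\theta\theta}\le0\le\varrho^1_{\theta\theta}$. By (4.3),

$$\varrho^0_r\le-G(r,\theta,\varrho^0)\le-G(r,\theta',\varrho^1)\le\varrho^1_r ,$$

which is a contradiction.

*Case 2: $\theta'=\theta$.* Moving the two angles together gives $\varrho^0_\theta=\varrho^1_\theta$ and $\varrho^0_{\theta\theta}\le\varrho^1_{\theta\theta}$. Increasing $\theta$ alone gives $\varrho^0_\theta\le0$. By (4.3),

$$c(\varrho^0_r-\varrho^1_r)\le\Big(2c(\varrho^0-\varrho^1)+\frac2{w^1}\Big)\varrho^0_\theta\le0,$$

again a contradiction. In both cases, we use right-hand limits if an angle equals $0$.

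This proves (4.4). Finally, $\partial_rU_\eta/\partial_\theta U_\eta$ is the average of $\varrho^0$ and $\varrho^1$ with the positive weights $w^0$ and $w^1$. By (4.4) with $\theta'=\theta$, it is at most $\varrho^1$. ∎

**Corollary 4.2.** *If $U_\eta=V_\eta$ and $\eta'>\eta$, then $U_{\eta'}=V_{\eta'}$.*

*Proof.* Let $r_1>\eta'$ be the supremum of the radii $R$ for which the hypothesis of Proposition 4.1 holds. The function $U_\eta$ satisfies (3.7). By Proposition 4.1, so does $U_{\eta'}$ for $r<r_1$. By Corollary 3.3, $U_{\eta'}=V_{\eta'}$ in that range. Then (3.1) gives $\partial_rU_{\eta'}\ge(\eta'/r)^\beta$ there. By continuity, $r_1$ cannot be finite. ∎

## 5. Asymptotics of $V$ near a small buoy

In this section, $r_0$ is the starting radius, assumed small, and $0<\eta\le r_0^4$. Constants do not depend on $r_0$ or $\eta$. Set

$$\ell=\log(1/r_0),\qquad\Lambda_0=\sqrt{8\ell/3},\qquad\mathcal Q=\{x,y>0,\ \eta<r\le r_0\}.$$

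In $\mathcal Q$ we have $N=x+y$, $N_\theta=x-y$ and $N_{\theta\theta}=-N$. Hence, for either tack,

$$\mathcal L^aN=-1-N,\qquad 1+\mathcal L^a\log(1+N)=-\frac{(x-y)^2}{(1+N)^2}=-(x-y)^2+O(r^3). \tag{5.1}$$

For $0\le\Lambda\le2\Lambda_0$, define

$$\Psi_\Lambda(\xi)=\tfrac23\xi^3-\tfrac87\Lambda\xi^{7/2},\qquad\Phi_\Lambda=\log(1+N)+\tfrac13|x-y|^3-\Psi_\Lambda(M).$$

On $[0,2r_0]$ we have $\Psi_\Lambda\ge0$, $\Psi_\Lambda'=2\xi^2-4\Lambda\xi^{5/2}=O(\xi^2)$ and $\Psi_\Lambda''=O(\xi)$.

We first estimate the cost of touching a layline.

**Lemma 5.1.** *There are constants $k_1,k_2>0$ such that, for all small $r\ge\eta$,*

$$r+k_1r^{3/2}-2\eta\le V(r,0)\le r+k_2r^{3/2}.$$

*Proof.* For a small constant $b>0$ and $\theta\in\bar{\mathcal I}$, put

$$S=N+r^{3/2}h(\theta/\sqrt r),\qquad h(\zeta)=\frac{\big((b-|\zeta|)^+\big)^2}{4b}.$$

At $\theta=0$, $n'$ jumps by $1$ and $h'$ jumps by $-1$. So $S$ is $C^1$ and piecewise $C^2$.

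For $\theta>b\sqrt r$ we have $1+\mathcal L^aS=-N$. For $\theta<-b\sqrt r$ we have $1+\mathcal L^*S=0$. For $|\theta|<b\sqrt r$,

$$S_{\theta\theta}=\frac{\sqrt r}{2b}+O(r),\qquad S_r=1+O(b\sqrt r),\qquad0\le\frac{S_\theta}r\le1,$$

with constants independent of $b$. In this layer, $c_aS_r-s_aS_\theta/r$ is therefore at most $1+O(b\sqrt r)$ on both tacks, and equal to $1+O(b\sqrt r)$ on the greedy tack.

Fix $b$ small enough. Then, for all small $r$,

$$1+\mathcal L^aS\ge-\sqrt2\,r\ \text{ whenever }c_a\ge0,\qquad1+\mathcal L^*S\le C\sqrt r .$$

Also, $0\le S\le2\eta$ at $r=\eta$. For small $\rho$, Lemma 6.1 on $\{\eta\le r\le\rho\}$ gives

$$\frac{S-2\eta}{1+\sqrt2\rho}\le V\le\frac S{1-C\sqrt\rho}.$$

Evaluate this at $(\rho,0)$, where $S=\rho+b\rho^{3/2}/4$. ∎

**Proposition 5.2.** *Fix $\epsilon\in\,]0,\frac14[$. If $r_0$ is small, then $V\le\Phi_{(1+\epsilon)\Lambda_0}+Cr_0^{7/2}$ for $r=r_0$ and $\theta\in K$.*

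*Proof.* By symmetry, we may assume that the starting point has $x\ge y$. Set $\Lambda=(1+\epsilon)\Lambda_0$. On all of $\mathcal Q$, define

$$F=\log(1+N)+\tfrac13(x-y)^3-\Psi_\Lambda(x).$$

By (5.1),

$$1+\mathcal L^+F=O(r^3),\qquad1+\mathcal L^-F\le4x(y-\Lambda x^{3/2})+O(r^3). \tag{5.2}$$

We add a correction for each layline. The function $\Gamma_\mu(r,\theta)=r^{3/2}e^{-\mu\theta^2/r}$ satisfies

$$\frac{\mathcal L^-\Gamma_\mu}{\Gamma_\mu}=\frac{\mu\theta}{r^2}\big(4\mu\theta-2\sin\theta-\theta\cos\theta\big)-\frac{2\mu+\frac32\cos\theta}{r}. \tag{5.3}$$

Put $\Gamma=\Gamma_{3/4}$ and $\tilde\Gamma(r,\theta)=\Gamma_{1/4}(r,\frac\pi2-\theta)$. These have the following properties.

- If $\theta\le2\Lambda_0\sqrt r$, the first term of (5.3) for $\Gamma$ is $O(\theta^4/r^2)=O(\ell^2)$. Hence $\mathcal L^-\Gamma\le0$ there.
- Since $\theta\le2\sin\theta$ on $[0,\frac\pi2]$, symmetry gives $\mathcal L^+\tilde\Gamma\le0$ throughout $\mathcal Q$.
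- For $\theta\le\frac\pi4$, both $\tilde\Gamma$ and $\mathcal L^-\tilde\Gamma$ are exponentially small in $1/r$.

Let $\gamma=r_0^{7/2}/\ell^2$. Choose a convex $C^2$ function $\omega$ that vanishes on $[0,\gamma]$, has slope $1$ on $[2\gamma,\infty[$, and satisfies $\omega''\le2/\gamma$. Then $\omega(u)+2\gamma\ge u$. Define

$$S=F+(k_2+1)\big(\omega(\Gamma)+2\gamma+\tilde\Gamma\big)+k_3J,\qquad J=\frac{r_0^{7/2}}\ell\log\Big(1+\frac N{r_0^4}\Big),$$

where $k_3$ is a large constant. By (5.1) and the concavity of the logarithm,

$$0\le J\le4r_0^{7/2},\qquad\mathcal L^aJ\le-\frac{r_0^{7/2}}{\ell\,(r_0^4+N)}. \tag{5.4}$$

In particular, $\mathcal L^aJ$ absorbs every error of order $r^3$. We check that at each point some tack has $1+\mathcal L^aS\le0$.

*Case 1: $\Gamma\le\gamma$.* Take $a=+$. The derivatives of $\omega(\Gamma)$ vanish, so (5.2) and (5.4) suffice.

*Case 2: $\Gamma>\gamma$.* Take $a=-$. Here $r\ge r_0^4$ and $3\theta^2/(4r)\le2\ell+2\log\ell$. Thus $\theta\le(1+o(1))\Lambda_0\sqrt r$, and $y\le\Lambda x^{3/2}$. Apart from errors $O(r^3)$, the only positive contribution comes from

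$$\omega''(\Gamma)\,\Gamma_\theta^2\le\frac{C\gamma\,\theta^2}{r^2}\le\frac{Cr_0^{7/2}}{\ell\,r}.$$

Since $r_0^4+N\le3r$, it is absorbed by (5.4) when $k_3$ is large.

On the laylines, $F\ge r-r^2$, so $S\ge V$ by Lemma 5.1. At $r=\eta$ we have $S\ge0$. Lemma 6.1 gives $V\le S$ in $\mathcal Q$. At the starting point, $\omega(\Gamma)=0$ and $S\le\Phi_\Lambda+Cr_0^{7/2}$. ∎

For the lower bound we smooth $M$. Let $j$ be even, convex and $C^2$, with $j(u)=|u|$ for $|u|\ge r_0^{3/2}$ and $j''\le Cr_0^{-3/2}$. Put

$$\tilde M=\tfrac12\big(x+y+j(x-y)\big),\qquad\pi_-=\tilde M_x,\qquad\pi_+=\tilde M_y .$$

Then $0\le\tilde M-M\le r_0^{3/2}$ and

$$\mathcal L^a\tilde M=-\pi_a+O(r_0^{1/2}). \tag{5.5}$$

The weight $\pi_a$ lies in $[0,1]$ and is at least $\frac12$ on the greedy tack. When $|x-y|\ge r_0^{3/2}$, it is the indicator that $a$ is greedy. We write $\zeta=\psi/\sqrt r$.

**Proposition 5.3.** *Fix $0<\epsilon<\epsilon'<\frac14$. If $r_0$ is small, there is a $C^2$ function $S\le V$ on $\bar{\mathcal Q}$ with the following properties.*

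1. *$S\ge\Phi_{(1-2\epsilon)\Lambda_0}-Cr_0^{7/2}$.*
2. *$V-S\ge\frac12k_1r^{3/2}$ on the laylines.*
3. *For both tacks, $1+\mathcal L^aS\ge\epsilon'\Lambda_0\,r^{5/2}\,\pi_a\,1_{\{|\zeta/\Lambda_0-1|\ge\epsilon'\}}$.*

*Proof.* Set $\Lambda=(1-2\epsilon)\Lambda_0$ and

$$F=\log(1+N)+\tfrac13|x-y|^3-\Psi_\Lambda(\tilde M)=\Phi_\Lambda+O(r_0^{7/2}).$$

The first-order part of $\mathcal L^a$ maps $\frac13|x-y|^3$ to $-(x-y)^2$ on the greedy tack, and to $(x-y)^2$ on the other tack. In the smoothing layer, $(x-y)^2\le r_0^3$. Hence (5.1) and (5.5) give

$$1+\mathcal L^aF=\pi_aE+O(r_0^{5/2}),\qquad E=\Psi_\Lambda'(M)-2(x-y)^2=2m(2M-m)-4\Lambda M^{5/2}. \tag{5.6}$$

We have $2m(2M-m)=4r^2f(\psi)$, where $f(\psi)=\sin\psi\,(\cos\psi-\frac12\sin\psi)$. This function is concave on $[0,\frac\pi4]$, with $f(\psi)=\psi+O(\psi^2)$ and $f(\frac\pi4)=\frac14$. Therefore, for $0\le\zeta_1\le2\Lambda_0$,

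$$\zeta\ge\zeta_1\quad\Longrightarrow\quad E\ge4r^{5/2}\big(\zeta_1-\Lambda-o(1)\big).$$

It follows that

$$E\ge\begin{cases}-4\Lambda_0r^{5/2}&\text{everywhere},\\0&\text{if }\zeta\ge(1-\epsilon)\Lambda_0,\\\epsilon'\Lambda_0r^{5/2}&\text{if }\zeta\ge(1+\epsilon')\Lambda_0.\end{cases} \tag{5.7}$$

To compensate for the negative part of $E$, let

$$\Gamma(r,\theta)=r^{3/2}g(\theta/\sqrt r),\qquad g(u)=e^{-\frac34(u+2)^2}.$$

In $\mathcal Q$ we have $\Gamma_\theta<0<\Gamma_r$, and both tacks satisfy $s_a\le\theta$ and $c_a\le1$. With $u=\theta/\sqrt r$, we get

$$\mathcal L^a\Gamma\ge\Gamma_{\theta\theta}+\frac\theta r\Gamma_\theta-\Gamma_r=\sqrt r\,\big(g''+\tfrac32ug'-\tfrac32g\big)=\sqrt r\,\big(\tfrac92u+6\big)g .$$

Put $\hat\Gamma=\Gamma(r,\theta)+\Gamma(r,\frac\pi2-\theta)$. Then $0\le\hat\Gamma\le2r^{3/2}$ and $\mathcal L^a\hat\Gamma\ge0$. If $\zeta\le(1-\epsilon)\Lambda_0$, then $\frac34(\zeta+2)^2\le2(1-\epsilon)\ell$. In that region,

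$$\tfrac14k_1\mathcal L^a\hat\Gamma\ge\tfrac32k_1r^{5/2}r_0^{-2\epsilon}\ge5\Lambda_0r^{5/2}. \tag{5.8}$$

For a large constant $k_4$, define

$$S=F+\tfrac14k_1\hat\Gamma-k_4\big(r_0^{5/2}N+r_0^4\big).$$

Item 1 is immediate. Item 3 follows from (5.1) and (5.6)–(5.8). On the laylines $F\le r$, so Item 2 follows from Lemma 5.1 and $\eta\le r_0^4$. Finally, $S\le0$ at $r=\eta$, and Lemma 6.1 gives $S\le V$. ∎

*Proof of Theorem 1.4.* Item 1 follows from Propositions 5.2 and 5.3, since $\epsilon$ is arbitrary.

*Item 2.* For $C$ large, consider

$$S=\log(1+N)-\tfrac13|x-y|^3-C(r_0^3N+r_0^4).$$

By (5.1), $1+\mathcal L^*S\ge0$ in $\mathcal Q$. On the laylines and at $r=\eta$, we have $S\le V\le U$. Lemma 6.1 gives

$$U\ge\log(1+N)-\tfrac13|x-y|^3-O(r_0^4).$$

It remains to subtract Item 1.

*Item 3.* Consider an optimal strategy, and let $T\le\tau$ be its exit time from $\mathcal Q$. Up to $T$, the radius is nonincreasing. Take $S$ from Proposition 5.3, with $\epsilon'=\varepsilon/5$. By (3.6), Itô's formula and Proposition 5.2,

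$$\mathbb E\int_0^T(1+\mathcal L^{A_t}S)(Z_t)\,dt+\mathbb E[(V-S)(Z_T)]=(V-S)(Z_0)\le C\epsilon\Lambda_0r_0^{7/2}. \tag{5.9}$$

Both terms on the left are nonnegative. By Item 2 of Proposition 5.3, the second term gives $\mathbb E[R_T^{3/2};T<\tau]\le C\Lambda_0r_0^{7/2}$. Hence

$$\mathbb E[R_T]=o(r_0),\qquad\mathbb E[\tau-T]=\mathbb E[V(Z_T)]=o(r_0). \tag{5.10}$$

Let $\delta\in\,]0,1[$. By (3.6), the expected time remaining after the boat reaches radius $\delta r_0$ is at most $\sqrt2\delta r_0$. For $\delta r_0\le r\le r_0$, we have $\psi_*(r)=(1+o(1))\Lambda_0\sqrt r$. So points of $\mathcal Q\setminus\mathcal B_\varepsilon$ in this range satisfy $|\zeta/\Lambda_0-1|\ge\epsilon'$. The first term of (5.9) now gives

$$\mathbb E\int_0^T\pi_{A_t}(Z_t)\,1_{\{Z_t\notin\mathcal B_\varepsilon\}}\,dt\le\Big(\frac{C\epsilon}{\epsilon'\delta^{5/2}}+\sqrt2\delta\Big)r_0 .$$

The left-hand side does not depend on $\epsilon$ or $\delta$, so it is $o(r_0)$. Recall that $\pi_a\ge\frac12$ on the greedy tack. Together with (5.10), this shows that the expected greedy time outside $\mathcal B_\varepsilon$ is $o(r_0)$.

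By (5.5) and (5.10),

$$\mathbb E\int_0^T\pi_{A_t}(Z_t)\,dt=M(Z_0)+o(r_0).$$

Inside $\mathcal B_\varepsilon$, the weight $\pi_a$ is the indicator of the greedy tack, except at radii $O(r_0^{3/2})$, where the expected time spent is $o(r_0)$. So the expected greedy time inside $\mathcal B_\varepsilon$ is $M(Z_0)+o(r_0)$. The total expected time is $M(Z_0)+m(Z_0)+o(r_0)$ by Item 1, which gives the last assertion. ∎

We can now prove the main result.

*Proof of Theorem 1.2.* Let $\mathcal S=\{\eta>0:U_\eta=V_\eta\}$. This set has four properties.

- By Corollary 3.5, it contains $1-1/\sqrt2$.
- By Corollary 4.2, it contains every number larger than one of its elements.
- By Item 2 of Theorem 1.4, applied at $\theta=\frac\pi4$, it does not meet $]0,r_0^4]$ for some $r_0>0$.
- It is closed in $]0,\infty[$. Indeed, for $\eta<\eta'$, Lemma 6.1 shows that $U_\eta-U_{\eta'}$ and $V_\eta-V_{\eta'}$ lie between $0$ and $\sqrt2(\eta'-\eta)$ on $\{r\ge\eta'\}$.

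Hence $\mathcal S=[\eta_*,\infty[$ with $0<\eta_*\le1-1/\sqrt2$. This proves Item 1.

Let $\eta<\eta_*$. We have $U-V\ge0$ and $\mathcal L^*(U-V)\le0$. Suppose that $U-V$ vanishes at a point of radius $r_1\ge2$. By the strong maximum principle, it vanishes for all $r\le r_1$. For $r\ge2$, both functions solve $1+\mathcal L^*F=0$, by the proof of Theorem 1.3. So $U=V$ everywhere, contrary to $\eta\notin\mathcal S$. This proves Item 2. ∎

## 6. Appendix

Let $\mathcal D$ be the annulus $\{\rho_0<r\le\rho_1\}$, with $\rho_0>0$, or its intersection with the open upwind quadrant. Its parabolic boundary consists of the part $r=\rho_0$ and, in the second case, the laylines.

For each $\theta$, let $\mathcal A(\theta)$ be a nonempty set of tacks with $c_a(\theta)\ge0$. The next lemma applies to $U$, with only the greedy tack allowed. By Proposition 3.1, it also applies to $\hat V$, with all tacks satisfying $c_a\ge0$ allowed.

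**Lemma 6.1.** *Let $F\in C^{1,2}(\bar{\mathcal D})$ satisfy $1+\min_{a\in\mathcal A}\mathcal L^aF=0$. Let $S\in C^1(\bar{\mathcal D})$ be piecewise $C^2$ in $\theta$. Suppose that $1+\min_{a\in\mathcal A}\mathcal L^aS\ge0$, for both one-sided second derivatives, and that $S\le F$ on the parabolic boundary. Then $S\le F$. The same holds with these three inequalities reversed.*

*Proof.* Let $\delta\in\,]0,1[$, and suppose that $(1-\delta)S-F$ attains its maximum in $\mathcal D$. At that point its angular derivative is zero, its one-sided second angular derivatives are nonpositive, and its radial derivative is nonnegative.

Take a tack $a\in\mathcal A$ with $\mathcal L^aF=-1$. Since $c_a\ge0$, we get $(1-\delta)\mathcal L^aS\le-1$. This contradicts $\mathcal L^aS\ge-1$. So the maximum is on the parabolic boundary, and we let $\delta\to0$.

For the reverse statement, consider $F-(1+\delta)S$ and a tack that minimizes $\mathcal L^aS$. ∎

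**Lemma 6.2.**

1. *If $F$ is the solution in (E), then $F_r$ and $F_\theta$ belong to $W^{1,2}_2$ away from $r=\eta$.*
2. *If a classical solution $F$ satisfies the linear equation in (2.4) on an open set, then $F_r$ is $C^{1,2}$ there.*

*Proof.* *Item 1.* Let $w$ be a backward difference quotient of $F$, in $r$ or in $\theta$. Uniformly in the step, $w$ is bounded and satisfies

$$w_r=Aw_{\theta\theta}+f,\qquad C^{-1}\le A\le C,\qquad|f|\le C(1+|w_\theta|).$$

Let $\varphi(r)\in[0,1]$ be a smooth cutoff vanishing near $r=\eta$. Multiply the equation by $\varphi^2w_{\theta\theta}$ and integrate over the cylinder. This gives

$$\iint\varphi^2w_{\theta\theta}^2\le C+C\iint\varphi\,w_\theta^2=C-C\iint\varphi\,ww_{\theta\theta}\le C+C\Big(\iint\varphi^2w_{\theta\theta}^2\Big)^{1/2}.$$

So $\varphi w_{\theta\theta}$, and then $\varphi w_r$, are bounded in $L^2$. Let the step tend to zero.

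*Item 2.* The coefficients are smooth in $r$ and Lipschitz in $\theta$. Difference quotients in $r$ therefore solve linear equations whose coefficients and right-hand sides are locally Hölder continuous, uniformly in the step. The interior Schauder estimates give the conclusion. ∎
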